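\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Joint normal-reference approximation at the optimal rate for high-dimensional heteroscedastic linear hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\ \ Cao, Zhang, Xu and He showed that the null distribution of their random integration statistic approaches a chi-square-type mixture if the samples are balanced and the covariance spectrum satisfies one of two conditions. We prove that their moment assumption alone gives an error of order $n_{\min}^{-1/2}$, where $n_{\min}$ is the smallest sample size. The bound is uniform in the dimension, the number of groups, the covariance matrices, the weights and the alternative. Our main theorem gives this rate jointly: it covers every event determined by the signs of $r$ quadratic polynomials in the sample means, at the cost of a fixed power of $r$. The rate is optimal, and a power of $r$ is unavoidable. As an application, we obtain a simultaneous test of several linear hypotheses whose familywise error and power are controlled at the same rate under arbitrary unknown covariances.

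\section{Introduction}\label{sec1}

In many modern studies, each subject supplies far more measurements than there are subjects. Sample covariance matrices are then singular, and mean vectors are usually compared through squared distances. The distribution of such a distance depends strongly on the correlation between the measurements. Moreover, an analysis seldom rests on one statistic, since an overall comparison is followed by contrasts and several weightings of the variables may be tried. One would therefore like a joint approximation for all these statistics whose accuracy does not depend on the unknown correlations.

Consider $k$ independent samples in $\R^p$. The $i$th consists of i.i.d.\ vectors $y_{i1},\ldots,y_{in_i}$ with mean $\mu_i$ and covariance matrix $\Sigma_i$. Put $M=(\mu_1,\ldots,\mu_k)^T$ and $n_{\min}=\min_in_i$. For a given $q\times k$ matrix $\tilde G$ of rank $q$, the general linear hypothesis testing (GLHT) problem is
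\begin{equation}\label{H}
H_0:\ \tilde GM=0\qquad\text{vs.}\qquad H_1:\ \tilde GM\ne0 .
\end{equation}
Equality of all the means and the vanishing of a single contrast are special cases.

For two samples, \citet{BS} and \citet{CQ} obtained normal limits when no eigenvalue dominates. \citet{ZGZC} and \citet{ZZG} developed the normal-reference approach, which approximates the law of a statistic by the law it would have for normal data. \citet{Cao} combined this approach with the random integration weights of \citet{Jiang}. Their main result, Theorem 3, states that the Kolmogorov distance between the null law and the normal reference tends to zero. It requires fixed $k$, proportional sample sizes and one of two spectral conditions, and it gives no rate.

Several authors have weakened the spectral conditions for a single statistic. \citet{WX} proved a two-sample limit theorem for arbitrary covariances. \citet{Huang} obtained the rate $n^{-1/14}$ for U-statistics without eigenvalue assumptions, and \citet[display (7)]{Wang} states a two-sample bound of that order which is uniform over alternatives. \citet{FK} and \citet{NSSU} studied Euclidean balls. The latter reach the order $1/n$ for centred balls and covariances of rank at least five, with a factor that grows with the effective dimension. The closest result to ours is that of \citet{Zhilova}. For i.i.d.\ standardized vectors $z$ in $\R^m$, she bounds the error over all ellipsoids by $94(M_4/n)^{1/2}$, where $M_4$ is the supremum of $\E(z^TAz)^2$ over $A\succeq0$ with $\tr A^2=1$. Since $M_4\ge m$, this bound is informative only when $m<n$. When the coordinates of $z$ are independent with bounded fourth moments, her Theorem 3.5 gives a dimension-free bound of order $n^{-1/2}$.

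We go further in two directions. First, we replace $\E(z^TAz)^2$ by $\Var(z^TAz)$. This gives the dimension-free rate without independence of the coordinates, and in particular on the whole model of \citet{Cao}. Second, and mainly, we replace one ellipsoid by any set built from $r$ quadratic inequalities through unions, intersections and complements. The quadratic forms may be indefinite, need not commute, and may have a singular joint law. The constant is polynomial in $r$ and depends on nothing else. We know of no earlier dimension-free bound of order $n^{-1/2}$ for such sets, even when $r=2$.

Section \ref{sec2} describes the test and states the theorems, and Section \ref{sec3} discusses their limitations. All proofs are in the Appendix.

\section{Test procedure and main results}\label{sec2}

\subsection{Test procedure}\label{sec2.1}

Let $\bar y_i$ be the $i$th sample mean, $\hat\mu=(\bar y_1^T,\ldots,\bar y_k^T)^T$ and $\mu=\E\hat\mu$. Put
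\[
D=\diag(1/n_1,\ldots,1/n_k),\qquad G=(\tilde GD\tilde G^T)^{-1/2}\tilde G,\qquad H=G^TG .
\]
The statistic of \citet{Cao} is
\begin{equation}\label{T}
T_n=\hat\mu^T(H\otimes W)\hat\mu .
\end{equation}
Random integration produces a weight $W$ that is diagonal plus rank one. We allow any deterministic positive semidefinite $p\times p$ matrix.

A star will indicate that a quantity is computed from normal samples with the same sizes, means and covariance matrices. Thus $\hat\mu^*\sim N(\mu,\Cov\hat\mu)$, and the law of $T_n^*$ is the normal reference. Under $H_0$, $T_n^*$ is a combination of independent $\chi_1^2$ variables whose coefficients are the eigenvalues of $\Omega_n=\Cov\{(G\otimes W^{1/2})\hat\mu\}$.

Suppose now that $r$ pairs $(\tilde G_a,W_a)$ are given, with null hypotheses $H_{0,a}$ and statistics $T_{n,a}$, $a=1,\ldots,r$. They may represent different contrasts, or one hypothesis under different weights. We calibrate them together as follows.

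Fix an integer $L$ with $2\le L\le n_{\min}$. Divide sample $i$ into $L$ consecutive blocks whose sizes $n_{il}$ differ by at most one, and let $\bar y_{il}$ be the block means. Choose a deterministic orthogonal $L\times L$ matrix $(o_{i,bl})$ with first row $o_{i,1l}=(n_{il}/n_i)^{1/2}$, and set
\begin{equation}\label{contrast}
\hat\mu_i^{(b)}=\sum_{l=1}^Lo_{i,bl}\,(n_{il}/n_i)^{1/2}\,\bar y_{il},\qquad b=1,\ldots,L .
\end{equation}
Stack these vectors over $i$ to form $\hat\mu^{(b)}$, and let $T_{n,a}^{(b)}$ be the $a$th statistic evaluated at $\hat\mu^{(b)}$. Then $\hat\mu^{(1)}=\hat\mu$, so $T_{n,a}^{(1)}$ is the original statistic, computed from all the data. Define
\begin{equation}\label{pv}
P_a^{(b)}=\frac1L\#\{b':T_{n,a}^{(b')}\ge T_{n,a}^{(b)}\},\qquad
\tilde P_a=\frac1L\#\Big\{b:\min_{a'}P_{a'}^{(b)}\le P_a^{(1)}\Big\}.
\end{equation}
The test rejects $H_{0,a}$ at level $\alpha\in(0,1)$ when $\tilde P_a\le\alpha$. For $r=1$ we have $\tilde P_1=P_1^{(1)}$.

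The use of orthogonal residual contrasts goes back to \citet{Bennett} and \citet{Dempster}. It also underlies the rotation tests of \citet{Langsrud} and \citet{Wang}. The adjustment in (\ref{pv}) is the minimum p-value rule of \citet{WY}. Our contribution to this procedure is the error bound for non-normal data.

\subsection{Main results}\label{sec2.2}

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms. The letter $C$ always denotes an absolute constant, whose value may change. Two conditions are imposed.
\begin{enumerate}
\item[(C1)] $y_{ij}=\mu_i+\Gamma_iz_{ij}$, where $\Gamma_i$ is a $p\times m_i$ matrix. The $z_{ij}$ are independent, identically distributed within each sample, with mean zero and covariance matrix $I_{m_i}$.
\item[(C2)] There are numbers $K_i\ge2$ such that $\Var(z_{i1}^TAz_{i1})\le K_i\|A\|_F^2$ for every symmetric matrix $A$.
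\end{enumerate}
All our bounds are expressed through
\[
\varepsilon_n=\max_{1\le i\le k}(K_i/n_i)^{1/2}.
\]

\begin{remark}
\citet{Cao} assume that the mixed moments of $z_{ij}$ of order four are those of independent coordinates with fourth moment $3+\gamma$. In that case $\Var(z_{ij}^TAz_{ij})=2\|A\|_F^2+\gamma\sum_lA_{ll}^2$. Hence C2 holds with $K_i=2+\max(\gamma,0)$, and $\varepsilon_n$ is a constant multiple of $n_{\min}^{-1/2}$. Condition C2 also holds with $K_i=4c$ if $z_{ij}$ satisfies a Poincar\'e inequality with constant $c$. Any populations with finite fourth moments satisfy C1 and C2 for some $K_i$.
\end{remark}

For real functions $Q_1,\ldots,Q_r$, define the sign pattern
\[
\pi(x)=\big(1\{Q_1(x)\le0\},\ldots,1\{Q_r(x)\le0\}\big).
\]

\begin{theorem}\label{th1}
Assume Conditions C1 and C2. For every $r\ge1$, all polynomials $Q_1,\ldots,Q_r$ on $\R^{kp}$ of degree at most two, and every $\mathcal S\subset\{0,1\}^r$,
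\begin{equation}\label{main}
\big|\Pr\{\pi(\hat\mu)\in\mathcal S\}-\Pr\{\pi(\hat\mu^*)\in\mathcal S\}\big|\le(2r)^C\varepsilon_n .
\end{equation}
In particular, whether or not the null hypotheses hold,
\begin{equation}\label{single}
\sup_{x\in\R}\big|\Pr(T_n\le x)-\Pr(T_n^*\le x)\big|\le C\varepsilon_n
\end{equation}
and
\begin{equation}\label{joint}
\sup_{x\in\R^r}\big|\Pr(T_{n,a}\le x_a\text{ for all }a)-\Pr(T_{n,a}^*\le x_a\text{ for all }a)\big|\le(2r)^C\varepsilon_n .
\end{equation}
\end{theorem}

\begin{remark}
By (\ref{single}), any limit law of the standardized $T_n^*$ is also a limit law of the standardized $T_n$ as soon as $\varepsilon_n\to0$. The approximation in Theorem 3 of \citet{Cao} therefore needs none of their Conditions C3--C5. For example, if $\Omega_n$ has one eigenvalue $1$ and $p-1$ eigenvalues $p^{-1/2}$, both of their spectral conditions fail. The standardized limit is then $(\chi_1^2-1)/2$ plus an independent $N(0,1/2)$ variable. The Welch--Satterthwaite approximation misses this limit, because its degrees of freedom $\tr^2(\Omega_n)/\tr(\Omega_n^2)$ diverge. This is why Section \ref{sec2.1} uses another calibration.
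\end{remark}

\begin{remark}
For fixed $k$ and independent coordinates, (\ref{single}) is covered by \citet{Zhilova}. Her results also have explicit constants and allow fewer than four moments and unequal covariances within a sample, which ours do not. In Theorem \ref{th1} the coordinates may be dependent, $k$ is unrestricted, and for bounded $K_i$ the number $r$ may grow like a small power of $n_{\min}$.
\end{remark}

The next theorem shows what cannot be improved.

\begin{theorem}\label{th2}
Fix $k$, $p$, the sample sizes, and a matrix $\tilde G$ with no zero column.\\
(1) Let $W\ne0$ and $K_1,\ldots,K_k\ge2$ be given. There are populations satisfying C1, C2 and $H_0$ for which the left side of (\ref{single}) is at least $\frac3{40}\min(1,\varepsilon_n)$. For the same populations and every $r$, the left side of (\ref{main}) is at least $\frac3{20}\min(1,r\varepsilon_n)$ for suitable $Q_1,\ldots,Q_r$ and $\mathcal S$.\\
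(2) Let $p=r\ge3$ and $r\ge128\,n_1\log^2r$. There are populations satisfying C1, C2 with all $K_i=3$, and $H_0$, together with weights $W_1,\ldots,W_r$, for which the left side of (\ref{joint}) with $\tilde G_a=\tilde G$ is at least $1/2$.
\end{theorem}

\begin{remark}
Thus $\min(1,\varepsilon_n)$ is the exact order of the worst-case error in (\ref{single}), for every such design. The factor $(2r)^C$ cannot be reduced below the order $r$ in (\ref{main}). Taking all $n_i$ of order $r/\log^2r$ shows that it cannot be reduced below the order $r^{1/2}/\log r$ in (\ref{joint}).
\end{remark}

The decisions in Section \ref{sec2.1} depend on many quadratic inequalities, even when only one hypothesis is tested. The joint bound (\ref{main}) is what allows us to control them.

\begin{theorem}\label{th3}
Assume Conditions C1 and C2.\\
(1) Whichever of the hypotheses are true,
\[
\Pr(\text{some true }H_{0,a}\text{ is rejected})\le\alpha+(rL)^C\varepsilon_n .
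\]
(2) If $r=1$, $\Omega_n\ne0$ and $H_0$ holds, then
\[
\big|\Pr(\tilde P_1\le\alpha)-\lfloor\alpha L\rfloor/L\big|\le L^C\varepsilon_n .
\]
\end{theorem}

\subsection{Power of the proposed test}\label{sec2.3}

We compare the test with an ideal Monte Carlo procedure that observes normal data and knows all the $\Sigma_i$. It applies (\ref{pv}) to $\hat\mu^*$ and to $L-1$ independent draws from $N(0,\Cov\hat\mu)$. When $r=1$, let $c(\alpha)$ be the upper $\alpha$ quantile of the null law of $T_n^*$.

\begin{theorem}\label{th4}
Assume Conditions C1 and C2, and let $\mu$ be arbitrary.\\
(1) The total variation distance between the law of $(\tilde P_1,\ldots,\tilde P_r)$ and its law under the ideal procedure is at most $(rL)^C\varepsilon_n$.\\
(2) If $r=1$ and $\Omega_n\ne0$, then for $0<u<\alpha$,
\[
\Pr(\tilde P_1\le\alpha)\ge\Pr\{T_n^*\ge c(\alpha-u)\}-\frac1{Lu^2}-L^C\varepsilon_n .
\]
\end{theorem}

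\begin{remark}
Theorem 6 of \citet{Cao} treats alternatives under which the linear part of $T_n$ has negligible variance. No such restriction is needed here.
\end{remark}

\section{Concluding remarks}\label{sec3}

A variance bound for quadratic forms is enough to make the normal reference accurate at the rate $n_{\min}^{-1/2}$, jointly for several statistics and for all dimensions, spectra and alternatives.

Some questions remain open. The exponent $C$ produced by our proof is large, so the theorems give rates and not usable numerical guarantees. We do not know whether the factor in (\ref{main}) can be taken linear in $r$. The best choice of $L$ is also undetermined, since a larger $L$ reduces the Monte Carlo loss but weakens the error bound. Finally, this paper is theoretical, and we have not examined the procedure on simulated or real data.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
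\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Theorem \ref{th1}}

\medskip\noindent
We replace the summands by normal ones, one at a time, and close the estimate by a recursion. This is the scheme of \citet{Bergstrom} and \citet{Bentkus}; replacement with Gaussian smoothing is also used by \citet{Zhilova}. Lemma \ref{L3} adapts the regularity decompositions for quadratic polynomials of \citet{DDS}. Lemma \ref{L4} uses the integration by parts of Malliavin calculus \citep{Nualart}. The main step is Lemma \ref{L5}, a form of Richardson extrapolation. It cancels the third-order term of one replacement against that of a dilated replacement, which the recursion can handle.

The notation of this proof is local. By repeating a polynomial we assume $r\ge2$, so that absolute constants can be absorbed into $r^C$. The letter $Z$ denotes a standard normal vector, independent of all other random quantities. A \emph{quadratic} is a function $Q(x)=x^TAx+b^Tx+c$ with $A$ symmetric, possibly zero. We call $A$ its matrix, and call $Q$ a \emph{unit} quadratic if $\|A\|_F=1$. Recall that $\Var Q(Z)=2\|A\|_F^2+|b|^2$. We write $\|Q\|_v=(\E|Q(Z)|^v)^{1/v}$.

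\begin{lemma}\label{L1}
Let $Q$ be a quadratic with matrix $A$, let $e$ be an independent copy of $Z$, and let $u>0$.\\
(i) $\|Q\|_v\le(v-1)\|Q\|_2$ for $v\ge2$.\\
(ii) If $A\ne0$, then $\Pr\{|Q(Z)|\le u\}\le C(u/\|A\|_F)^{1/2}$.\\
(iii) If $A\neq0$, then $\Pr\{|Q(Z)|\le u\,|e^T\nabla Q(Z)|\}\le Cu$.
\end{lemma}

\pf Part (i) is hypercontractivity \citep[Theorem 5.10]{Janson}. Part (ii) follows from $\|Q\|_2\ge\|A\|_F$ and the inequality $\Pr\{|Q(Z)|\le u\|Q\|_2\}\le Cu^{1/2}$ of \citet[Theorem 8]{CW}.

Part (iii) is the strong anticoncentration of \citet{Kane}, and we recall the argument. We may assume $u\le1/4$. Put $f(\theta)=Q(Z\cos\theta+e\sin\theta)$. For each $\theta$, the pair $(f(\theta),f'(\theta))$ has the law of $(Q(Z),e^T\nabla Q(Z))$. Almost surely $f(\theta)=\exp(-2\mathrm i\theta)P(\exp(\mathrm i\theta))$ for a nonzero polynomial $P$ with at most four roots $z_j$. Hence
\[
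|f'(\theta)/f(\theta)|\le2+\sum_j|\exp(\mathrm i\theta)-z_j|^{-1}.
\]
So $|f(\theta)|\le u|f'(\theta)|$ forces $\exp(\mathrm i\theta)$ to lie within $8u$ of a root. Such $\theta\in[0,2\pi]$ have measure at most $Cu$, and Fubini's theorem gives (iii). \qed

Let $\mathscr C$ be the class of sets $\{x:\pi(x)\in\mathcal S\}$ generated by $r$ unit quadratics. It is invariant under translations and dilations. Put
\[
\delta(X,X')=\sup_{\B\in\mathscr C}|\Pr(X\in\B)-\Pr(X'\in\B)| .
\]
Adding the same independent vector to $X$ and $X'$ does not increase $\delta$. For a unit quadratic $Q$ and $s>0$, define
\[
\sigma_s(x)=s|\nabla Q(x)|+s^2,\qquad w_s(x;Q)=\min\{1,\sigma_s(x)^2/Q(x)^2\},
\]
with $w_s=1$ where $Q=0$. The function $\sigma_s$ does not depend on the constant term of $Q$, and $u\sigma_s\le\sigma_{us}$ for $u\ge1$.

\begin{lemma}\label{L2}
Let $X$ be any random vector, and let $X'$ be normal with $\Cov X'\succeq\nu I$, $\nu>0$. For every $s>0$ and every unit quadratic $Q$,
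\begin{align}
\E w_s(X;Q)&\le C\{s\nu^{-1/2}+\delta(X,X')\},\label{shell}\\
\delta(X,X')&\le Cr\{s\nu^{-1/2}+\delta(X+sZ,X'+sZ)\}.\label{smooth}
\end{align}
\end{lemma}

\pf For a vector $e$, the set $\B_e=\{x:|Q(x)|\le s\,e^T\nabla Q(x)+s^2\}$ is defined by two unit quadratic inequalities, so it belongs to $\mathscr C$. Let $e$ be standard normal and independent of $X$ and $X'$. A point $x$ with $|Q(x)|\le\sigma_s(x)$ lies in $\B_e$ with probability at least $\Pr\{N(0,1)\ge1\}>1/7$. Therefore
\[
\Pr\{|Q(X)|\le\sigma_s(X)\}\le7\{\Pr(X'\in\B_e)+\delta(X,X')\}.
\]
On $\B_e$ we have $|Q|\le2s|e^T\nabla Q|$ or $|Q|\le2s^2$. Write $X'$ as $\nu^{1/2}Z$ plus an independent vector, and condition on the latter. Lemma \ref{L1}(ii) and (iii) give $\Pr(X'\in\B_e)\le Cs\nu^{-1/2}$. Now (\ref{shell}) follows from
\[
w_s=\int_1^\infty2u^{-3}1\{|Q|\le u\sigma_s\}\,du\le\int_1^\infty2u^{-3}1\{|Q|\le\sigma_{us}\}\,du .
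\]

For (\ref{smooth}), put $\tilde Q=Q-s^2\tr A$. The variable $\tilde Q(x+sZ)-Q(x)$ has mean zero and variance at most $2\sigma_s(x)^2$. Let $\B\in\mathscr C$ be generated by $Q_1,\ldots,Q_r$, and let $\tilde\B$ be generated in the same way by $\tilde Q_1,\ldots,\tilde Q_r$. Chebyshev's inequality gives
\begin{equation}\label{cheb}
|1\{x\in\B\}-\Pr(x+sZ\in\tilde\B)|\le2\sum_iw_s(x;Q_i).
\end{equation}
With probability at least $1-2/9-1/4>1/2$, both $|\tilde Q(x+sZ)|\le|Q(x)|+3\sigma_s(x)$ and $|AZ|\le2$. On this event
\[
\sigma_s(x)\le\sigma_s(x+sZ)+2s^2|AZ|\le5\sigma_s(x+sZ),
\]
and so $w_s(x+sZ;\tilde Q)\ge w_s(x;Q)/400$. Hence $w_s(x;Q)\le800\,\E w_s(x+sZ;\tilde Q)$. Insert this in (\ref{cheb}), and apply (\ref{shell}) to $X+sZ$ and $X'+sZ$. It follows that $|\Pr(X\in\B)-\Pr(X+sZ\in\tilde\B)|$ is bounded by the right side of (\ref{smooth}). The same bound holds for $|\Pr(X'\in\B)-\Pr(X'+sZ\in\tilde\B)|$. The triangle inequality completes the proof. \qed

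In the next three lemmas, $t\ge2$ and $\beta=r^{-3}t^{-1/100}$.

\begin{lemma}\label{L3}
Let $A_1,\ldots,A_r$ be symmetric with $\|A_i\|_F=1$, and write $A_\omega=\sum_i\omega_iA_i$. There is an orthogonal projection $\Pi$, whose kernel has dimension $d\le r^Ct^{1/50}$, such that
\begin{equation}\label{reg}
\|\Pi A_\omega\Pi\|_{op}^2\le\beta\{\|\Pi A_\omega\Pi\|_F^2+t^{-20}|\omega|^2\}\qquad\text{for all }\omega\in\R^r.
\end{equation}
\end{lemma}

\pf The expression in braces is a quadratic form in $\omega$ with eigenvalues in $[t^{-20},r+1]$. Start from $\Pi=I$. If (\ref{reg}) fails at some $\omega$, take a unit eigenvector $v$ of $\Pi A_\omega\Pi$ whose eigenvalue has the largest modulus, and replace $\Pi$ by $\Pi-vv^T$. The form increases nowhere, and its value at this $\omega$ is multiplied by at most $1-\beta$. Its determinant is therefore multiplied by at most $1-\beta$. The process must stop after at most $\beta^{-1}r\log\{(r+1)t^{20}\}\le r^Ct^{1/50}$ steps. \qed

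\begin{lemma}\label{L4}
Let $Y_i=Z^TB_iZ-\tr B_i+b_i^TZ$, $i=1,\ldots,r$, with $B_i$ symmetric. Suppose that $\Cov Y=I_r$ and $\|B_i\|_{op}^2\le\beta$. There is a function $\chi=\chi(Z)\in[0,1]$, depending only on the $B_i$ and $b_i$, with $\E(1-\chi)\le Ct^{-4}$ and with the following property. For a vector $y$ and numbers $q_i$, put
\[
Y_i^\eta=Y_i+\eta(b_i+2B_iZ)^Ty+\eta^2q_i,\qquad
\rho=\sum_i\big(|b_i^Ty|+10|B_iy|+|q_i|^{1/2}\big).
\]
If $\psi:\R^r\to[0,1]$ is smooth with bounded derivatives, then $g(\eta)=\E\{\chi\,\psi(Y^\eta)\}$ satisfies
\begin{equation}\label{taylor}
\Big|g(\eta)-\sum_{l<j}\frac{g^{(l)}(0)}{l!}\eta^l\Big|\le r^C(\eta\rho)^j,\qquad \eta\ge0,\quad 1\le j\le4 .
\end{equation}
\end{lemma}

\pf Gradients are taken in $Z$. Let $J^\eta$ be the $r\times r$ matrix with entries $(\nabla Y_i^\eta)^T\nabla Y_l^\eta$. Then
\[
J^0_{il}=4Z^TB_iB_lZ+2(B_ib_l+B_lb_i)^TZ+b_i^Tb_l .
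\]
Since $\Cov(Y_i,Y_l)=2\tr(B_iB_l)+b_i^Tb_l$, we have $\E J^0\succeq I_r$. Also $\|B_iB_l\|_F^2\le\beta$ and $|B_ib_l|^2\le\beta$, so $\Var J^0_{il}\le C\beta$. Put $\Theta=\|J^0-\E J^0\|_F^2$. Lemma \ref{L1}(i) with $v=800$ gives
\[
\Pr(\Theta>1/16)\le\sum_{i,l}\Pr\{|J_{il}^0-\E J_{il}^0|>1/(4r)\}\le Cr^2(r^2\beta)^{400}\le Ct^{-4}.
\]
Take $\chi=\chi_0(\Theta)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[0,1/16]$ and to zero on $[1/4,\infty)$.

Suppose first that $\eta\rho\le1$. On $\{\Theta\le1/4\}$ we have $J^0\succeq I_r/2$. The Jacobians of $Y^\eta$ and $Y$ differ by at most $2\eta\sum_i|B_iy|\le1/5$ in operator norm. Hence $J^\eta\succeq I_r/4$ on this set, and the entries $\iota_{il}$ of $(J^\eta)^{-1}$ are bounded there by $4$.

By the chain rule, $g^{(j)}(\eta)$ is a sum of at most $r^C$ terms $\E\{\chi\,U\,(\partial\psi)(Y^\eta)\}$. Here $\partial\psi$ is a partial derivative of order at most $j$. The variable $U$ is a product of $j_1$ factors $\partial_\eta Y_i^\eta$ and $j_2$ factors $\partial_\eta^2Y_i^\eta$, with $j_1+2j_2=j$. These factors are quadratics with $L^2$ norms at most $3\rho$ and $2\rho^2$ respectively.

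We remove the derivatives from $\psi$. Write $\mathcal D_lF=(\nabla F)^T\nabla Y_l^\eta$ and $\Lambda_l=Z^T\nabla Y_l^\eta-2\tr B_l$. For smooth $f$ we have $(\partial_if)(Y^\eta)=\sum_l\iota_{il}\mathcal D_l\{f(Y^\eta)\}$ wherever $J^\eta$ is invertible. Gaussian integration by parts therefore gives
\begin{equation}\label{ibp}
\E\{F\,(\partial_if)(Y^\eta)\}=\sum_l\E\big[f(Y^\eta)\{F\iota_{il}\Lambda_l-\mathcal D_l(F\iota_{il})\}\big].
\end{equation}
This is valid when $f$ and its derivatives are bounded, and $F$ is smooth, supported in $\{\Theta\le1/4\}$, and of polynomial growth together with its derivatives.

Each $\Lambda_l$ is a quadratic with $\|\Lambda_l\|_2\le C$. If $P$ is a quadratic, then so is $\mathcal D_lP$. Moreover $\|\mathcal D_lP\|_2\le C\|P\|_2$, because $\E|\nabla P|^4\le C\{\Var P(Z)\}^2$ and $\Var Y_l^\eta\le C$. Finally, $\mathcal D_l$ obeys the product rule, and
\[
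\mathcal D_l\iota_{ab}=-\sum_{a',b'}\iota_{aa'}(\mathcal D_lJ^\eta_{a'b'})\iota_{b'b},\qquad
\mathcal D_l\Theta=2\sum_{a,b}(J^0_{ab}-\E J^0_{ab})\,\mathcal D_lJ^0_{ab}.
\]
After at most four applications of (\ref{ibp}), $g^{(j)}(\eta)$ is thus a sum of at most $r^C$ expectations. Each integrand is, up to an absolute constant, a product of $\psi(Y^\eta)$, a derivative of $\chi_0$ of order between zero and four at $\Theta$, at most $C$ entries $\iota_{ab}$, and at most $C$ quadratics. The $L^2$ norms of these quadratics have product at most $C\rho^j$. H\"older's inequality and Lemma \ref{L1}(i) yield
\[
|g^{(j)}(\eta)|\le r^C\rho^j\qquad(\eta\rho\le1,\ j\le4).
\]
Taylor's formula now proves (\ref{taylor}) for $\eta\rho\le1$. For $\eta\rho>1$, it follows from $0\le g\le1$ and the bounds on $g^{(l)}(0)$. \qed

Call a random vector $\xi$ \emph{admissible} if $\E\xi=0$, $I\preceq\Cov\xi\preceq2I$, and $\Var(\xi^TA\xi)\le12\|A\|_F^2$ for every symmetric $A$. The centred normal vector $\xi^*$ with the same covariance is then admissible too. For every matrix $R$, an admissible vector satisfies
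\begin{equation}\label{four}
\E|R\xi|^4=(\E|R\xi|^2)^2+\Var(\xi^TR^TR\xi)\le16\|R\|_F^4 .
\end{equation}

\begin{lemma}\label{L5}
Let $\xi$ be admissible, and let $\B\in\mathscr C$ be generated by unit quadratics $Q_i$ with matrices $A_i$. Take $\Pi$ from Lemma \ref{L3}, and put
\[
\ell_i=\E(\xi^T\Pi A_i\Pi\xi),\qquad \bar Q_i=Q_i+t^2\tr A_i+\ell_i .
\]
Let $\B_h\in\mathscr C$ be obtained from $\B$ by replacing each $Q_i$ with $Q_i-(h^2-1)\ell_i$, so that $\B_1=\B$. Define
\[
\Delta_h(x)=\Pr(x+tZ+h\xi\in\B_h)-\Pr(x+tZ+h\xi^*\in\B_h).
\]
Then, for all $x$ and $1\le h\le t$,
\begin{equation}\label{extra}
|\Delta_1(x)-h^{-3}\Delta_h(x)|\le r^Ch\,t^{-3.9}\sum_iw_{t^{1.05}}(x;\bar Q_i).
\end{equation}
\end{lemma}

\pf \emph{Step 1: a bound for all $x$.} We show that
\begin{equation}\label{unif}
|\Delta_1(x)-h^{-3}\Delta_h(x)|\le r^Ch\,t^{-3.9}.
\end{equation}
Put $\eta=h/t$ and $P_i(z)=t^{-2}\{Q_i(x+tz)+\ell_i\}$. The quadratic $P_i$ has matrix $A_i$. In vector notation,
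\[
1\{x+tZ+hy\in\B_h\}=\phi\big(P(Z+\eta y)-\eta^2\ell\big),
\]
where $\phi(v)$ is the indicator that $(1\{v_i\le0\})_{i\le r}\in\mathcal S$. Let $\zeta$ be an independent standard normal vector in $\R^r$, and define
\[
F(\eta,y)=\E\,\phi\big(P(Z+\eta y)-\eta^2\ell+t^{-10}\zeta\big).
\]
By Lemma \ref{L1}(ii), applied conditionally on $\zeta$, $F(\eta,y)$ differs from $\Pr(x+tZ+hy\in\B_h)$ by at most $Crt^{-5}$. It is therefore enough to prove (\ref{unif}) with $\Delta_h(x)$ replaced by $\E F(h/t,\xi)-\E F(h/t,\xi^*)$. The function $\phi$ is a pointwise limit of smooth $[0,1]$-valued functions with bounded derivatives. Our bounds will be uniform over such functions, so we may assume that $\phi$ is one of them.

Let $\varphi$ be the standard normal density on $\ker\Pi$, and put $y'=(I-\Pi)y$. Conditioning on the component of $Z+\eta y$ in $\ker\Pi$ gives
\begin{equation}\label{cond}
F(\eta,y)=\int\varphi(u-\eta y')\,\E\,\phi\big(P(u+\Pi Z+\eta\Pi y)-\eta^2\ell+t^{-10}\zeta\big)\,du .
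\end{equation}
If $d=0$, the integral is absent. Fix $u$ and standardize:
\[
P(u+\Pi Z)+t^{-10}\zeta=a+V^{1/2}Y,\qquad \E Y=0,\quad\Cov Y=I_r .
\]
The covariance matrix $V$ satisfies $\omega^TV\omega\ge\|\Pi A_\omega\Pi\|_F^2+t^{-20}|\omega|^2$. Each $Y_i$ is a centred quadratic in $(Z,\zeta)$. Its matrix is $B_i=\Pi A_\omega\Pi$, where $\omega$ is the $i$th column of $V^{-1/2}$. Here and below, $B_i$ and $y$ are padded with zeros in the coordinates of $\zeta$. By (\ref{reg}), $\|B_i\|_{op}^2\le\beta\,\omega^TV\omega=\beta$, so Lemma \ref{L4} applies.

The $i$th entry of $V^{-1/2}\ell$ is $\E(\xi^TB_i\xi)$. Consequently the expectation inside (\ref{cond}) equals $\E\psi(Y^\eta)$, with
\[
\psi(v)=\phi(a+V^{1/2}v),\qquad q_i=y^TB_iy-\E(\xi^TB_i\xi).
\]
It differs by at most $Ct^{-4}$ from the function $g(\eta)$ of Lemma \ref{L4}. By the chain rule, $g_l(u,y)=g^{(l)}(0)/l!$ is a polynomial in $y$ of degree at most $l$. For $y=\xi$ or $y=\xi^*$, the variables $q_i$ are centred. Admissibility and (\ref{four}) then give $\E\rho^4\le Cr^4$, uniformly in $u$.

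Taylor's formula also gives $\varphi(u-\eta y')=\sum_{j=0}^3\eta^j\varphi_j(u,y)+R(u)$. Here $\varphi_j$ is a polynomial in $y$ of degree at most $j$, and
\[
|\varphi_j|\le C\{(1+|u|)|y'|\}^j\varphi(u),\qquad\int|R(u)|\,du\le C\eta^4|y'|^4 .
\]
Multiply this expansion by $g(\eta)$. In the $j$th term, apply (\ref{taylor}) with remainder of order $4-j$. In the term containing $R$, use $0\le g\le1$. We obtain
\[
\Big|F(\eta,y)-\sum_{j+l\le3}\eta^{j+l}\!\int\varphi_jg_l\,du\Big|
\le Ct^{-4}+r^C\eta^4\!\int\{(1+|u|)^4|y'|^4+\rho^4\}\varphi(u)\,du .
\]
Set $y=\xi$ or $y=\xi^*$ and take expectations. By (\ref{four}), $\E|y'|^4\le16d^2$. Since $t^{-4}\le\eta^4$, the right side has expectation at most $r^C(1+d)^4\eta^4\le r^Ct^{0.1}\eta^4$. The terms with $j+l\le2$ have the same expectation for $\xi$ and $\xi^*$. Hence there is a number $c_3$, not depending on $h$, such that
\[
|\E F(\eta,\xi)-\E F(\eta,\xi^*)-c_3\eta^3|\le r^Ct^{0.1}\eta^4 .
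\]
Use this at $\eta=1/t$ and at $\eta=h/t$, and eliminate $c_3$. This proves (\ref{unif}).

\medskip\noindent\emph{Step 2: a bound away from the boundaries.} Let $\sigma_{t,i}$ be the function $\sigma_t$ associated with $Q_i$, and put $\tau=\min_i|\bar Q_i(x)|/\sigma_{t,i}(x)$. Suppose that $\tau\ge t^{1/20}$. For $y=\xi$ or $y=\xi^*$,
\begin{align*}
Q_i(x+tZ+hy)-(h^2-1)\ell_i-\bar Q_i(x)
={}&\{tZ^T\nabla Q_i(x)+t^2(Z^TA_iZ-\tr A_i)\}\\
&+h\{\nabla Q_i(x)+2tA_iZ\}^Ty+h^2(y^TA_iy-\ell_i).
\end{align*}
Divide the three terms on the right by $\sigma_{t,i}(x)$. The first then has $82$nd moment at most $C$, by Lemma \ref{L1}(i). The second has fourth moment at most $C\eta^4$, by (\ref{four}). For the third, note that $A_i-\Pi A_i\Pi$ has rank at most $2d$ and Frobenius norm at most one. Thus $|\E(y^TA_iy)-\ell_i|\le2(2d)^{1/2}$, and the third term has second moment at most $C(1+d)\eta^4$.

By Markov's inequality, the probability that some $Q_i(x+tZ+hy)-(h^2-1)\ell_i$ fails to have the sign of $\bar Q_i(x)$ is at most
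\[
Cr\{\tau^{-82}+\eta^4\tau^{-4}+(1+d)\eta^4\tau^{-2}\}\le r^Ch^4t^{-3.9}\tau^{-2},
\]
where we used $\tau^{-80}\le t^{-4}$. Both probabilities in $\Delta_h(x)$ are therefore within this distance of the same number, $0$ or $1$. So (\ref{unif}) holds with the additional factor $\tau^{-2}$ when $\tau\ge t^{1/20}$.

The two steps together give (\ref{unif}) with the factor $\min(1,t^{0.1}\tau^{-2})$ for every $x$. This implies (\ref{extra}), because $t^{0.05}\sigma_t\le\sigma_{t^{1.05}}$. \qed

\begin{lemma}\label{L6}
For every $t>0$, every admissible $\xi$ and every $\B\in\mathscr C$,
\[
|\Pr(tZ+\xi\in\B)-\Pr(tZ+\xi^*\in\B)|\le r^Ct^{-3}.
\]
\end{lemma}

\pf Let $f(t)$ be the supremum of the left side over $\B$. For $t\ge2$, apply Lemma \ref{L5} with $x=0$ and $h=2$. Dilation invariance gives $|\Delta_2(0)|\le f(t/2)$, and hence
\[
t^3f(t)\le(t/2)^3f(t/2)+r^Ct^{-0.9}.
\]
Iterate until the argument falls below $2$, where $t^3f(t)\le8$. The added terms form a geometric series with sum at most $r^C$. \qed

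\begin{lemma}\label{L7}
Let $\xi_1,\ldots,\xi_N$ be independent and admissible. Let $S=\sum_j\xi_j$, and let $S^*$ be centred normal with the same covariance. Then $\delta(S,S^*)\le r^CN^{-1/2}$.
\end{lemma}

\pf Let $\delta_N$ be the supremum of $\delta(S,S^*)$ over all dimensions and all such families of size $N$. Put $\kappa_N=\max_{N'\le N}\sqrt{N'}\,\delta_{N'}$, which is finite. Let $N\ge2$, $s\ge2$ and $\B\in\mathscr C$. Take the $\xi_j^*$ independent of each other and of the $\xi_j$, and put $R_j=sZ+\sum_{l<j}\xi_l^*+\sum_{l>j}\xi_l$. Then
\begin{equation}\label{tele}
\Pr(S+sZ\in\B)-\Pr(S^*+sZ\in\B)=\sum_{j=1}^N\{\Pr(R_j+\xi_j\in\B)-\Pr(R_j+\xi_j^*\in\B)\}.
\end{equation}

Fix $j$, and set $t=t_j=(s^2+\lfloor(j-1)/2\rfloor)^{1/2}$. Split a standard normal component from each of the first $\lfloor(j-1)/2\rfloor$ vectors $\xi_l^*$. This shows that $R_j$ has the law of $tZ+X$, where $X$ is an independent normal vector plus a sum of
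\[
N'=N-1-\lfloor(j-1)/2\rfloor\ge N/4
\]
independent admissible vectors. Let $X^*$ be obtained by making all these summands normal. Then
\[
\Cov X^*\succeq(N/4)I,\qquad\delta(X,X^*)\le\delta_{N'}\le2\kappa_NN^{-1/2}.
\]

Apply Lemma \ref{L5} to $\xi_j$ with $h=t^{3/4}$. The $j$th term of (\ref{tele}) is $\E\Delta_1(X)$. By (\ref{extra}) and (\ref{shell}),
\[
|\E\Delta_1(X)-h^{-3}\E\Delta_h(X)|\le r^Ct^{-3.15}(t^{1.05}+\kappa_N)N^{-1/2}.
\]
The function $\Delta_h$ is a difference of two averages of indicators of translates of $\B_h$. Hence
\[
h^{-3}|\E\Delta_h(X)-\E\Delta_h(X^*)|\le2h^{-3}\delta(X,X^*)\le4t^{-2.25}\kappa_NN^{-1/2}.
\]
Finally, $X^*$ has a normal component with covariance $(N/4)I$. Condition on the rest of $X^*+tZ$, dilate by $1/h$, and apply Lemma \ref{L6} at the scale $N^{1/2}/(2h)$. This gives
\[
h^{-3}|\E\Delta_h(X^*)|\le r^CN^{-3/2}.
\]

Add the three estimates and sum over $j$. Since $\sum_jt_j^{-2.1}\le Cs^{-0.1}$, we find
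\[
\delta(S+sZ,S^*+sZ)\le r^C(1+s^{-0.1}\kappa_N)N^{-1/2}.
\]
By (\ref{smooth}), there is an absolute constant $C_0>0$ such that $\sqrt N\delta_N\le r^{C_0}(s+s^{-0.1}\kappa_N)$. This also holds trivially for $N=1$. As $\kappa_N$ is nondecreasing,
\[
\kappa_N\le r^{C_0}(s+s^{-0.1}\kappa_N).
\]
The choice $s=(2r^{C_0})^{10}$ gives $\kappa_N\le2r^{C_0}s\le r^C$. \qed

We can now prove Theorem \ref{th1}. We may assume $\varepsilon_n\le1$. Put $N=\lfloor\varepsilon_n^{-2}\rfloor\ge\varepsilon_n^{-2}/2$ and $v_i=\lfloor n_i/N\rfloor$. Since $n_i/N\ge K_i\ge2$, we have $v_i\ge K_i/2$. Partition $\{1,\ldots,n_i\}$ into $N$ sets $I_{i1},\ldots,I_{iN}$, each of size $v_i$ or $v_i+1$, and form the stacked vectors
\[
\xi_l=\Big(v_i^{-1/2}\sum_{j\in I_{il}}z_{ij}\Big)_{i=1}^k,\qquad l=1,\ldots,N.
\]
They are independent and centred, with $I\preceq\Cov\xi_l\preceq2I$.

Let $A$ be symmetric with diagonal blocks $A_{ii}$. Expand $\xi_l^TA\xi_l$ into terms involving one observation and terms involving an unordered pair of observations. All these terms are uncorrelated, and those of the second kind have total variance at most $2\tr\{(A\Cov\xi_l)^2\}$. By C2,
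\[
\Var(\xi_l^TA\xi_l)\le\sum_i\frac{(v_i+1)K_i}{v_i^2}\|A_{ii}\|_F^2+8\|A\|_F^2\le12\|A\|_F^2 .
\]
So the $\xi_l$ are admissible.

The vector $\hat\mu$ is an affine function of $S=\sum_l\xi_l$, and the same function of $S^*$ has the law of $\hat\mu^*$. Each polynomial in the theorem thus becomes a quadratic $Q$ in $S$. If its matrix is nonzero, a positive multiple of $Q$ is a unit quadratic. If its matrix is zero, replace $Q(x)$ by $Q(x)-u|x|^2$ and let $u\downarrow0$; the indicators $1\{Q(x)-u|x|^2\le0\}$ converge pointwise to $1\{Q(x)\le0\}$. Lemma \ref{L7} now gives (\ref{main}). The bounds (\ref{single}) and (\ref{joint}) follow on taking $Q_a(\hat\mu)=T_{n,a}-x_a$. \qed

\noindent\textbf{Proof of Theorem \ref{th2}}

\medskip\noindent
(1) Let $i$ attain the maximum in $\varepsilon_n$. Let all the other samples be identically zero, which is achieved by zero loading matrices and normal factors. Choose $v$ with $v^TWv>0$, and put $y_{ij}=vz_{ij}$, where
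\[
\Pr(z_{ij}=K_i^{1/2})=\Pr(z_{ij}=-K_i^{1/2})=\frac1{2K_i},\qquad\Pr(z_{ij}=0)=1-\frac1{K_i}.
\]
Then $\Var(z_{ij}^2)=K_i-1$, so C1, C2 and $H_0$ hold.

The variable $S=K_i^{-1/2}\sum_jz_{ij}$ is an integer-valued linear function of $\hat\mu$, with mean zero and variance $\varepsilon_n^{-2}$. With probability at least $3/4$, it is one of the at most $1+4/\varepsilon_n$ integers in $[-2/\varepsilon_n,2/\varepsilon_n]$. Hence there are integers $s_1,\ldots,s_r$ with
\[
\Pr(S\in\{s_1,\ldots,s_r\})\ge\frac34\min\Big(1,\frac r{1+4/\varepsilon_n}\Big)\ge\frac3{20}\min(1,r\varepsilon_n).
\]
This is the event that $(S-s_a)^2\le0$ for some $a$, and it has probability zero for normal samples. The claim about (\ref{main}) follows.

Since the $i$th column of $\tilde G$ is nonzero, $T_n$ is a positive multiple of $S^2$. It therefore has an atom of mass at least $\frac3{20}\min(1,\varepsilon_n)$. The law of $T_n^*$ is continuous, so the Kolmogorov distance is at least half of this mass.

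\medskip\noindent
(2) Let all samples except the first be identically zero. Put $x=2(\log r)^{1/2}$ and $u=xn_1^{1/2}$. Let the coordinates of $y_{1j}=z_{1j}$ be independent copies of $(1-u^{-2})^{1/2}\zeta+u\vartheta$. Here $\zeta$ is standard normal, and the independent variable $\vartheta$ equals $\pm1$ with probability $u^{-4}/2$ each and is zero otherwise. These coordinates have variance one and fourth moment $4-3u^{-4}$, so C2 holds with $K_1=3$.

Let $W_a$ be the projection onto the $a$th coordinate. Then $T_{n,a}$ is a fixed positive multiple of $U_a^2$, where $U_a$ is the $a$th coordinate of $n_1^{1/2}\bar y_1$. With probability at least $n_1u^{-4}/2$, exactly one of the $n_1$ variables $\vartheta$ in that coordinate is nonzero. Given this event, $|U_a|>x$ with probability at least $1/2$. Thus $\Pr(|U_a|>x)\ge(64n_1\log^2r)^{-1}\ge2/r$, and independence gives
\[
\Pr(\max_a|U_a|>x)\ge1-\exp(-2).
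\]
For normal samples this probability is at most $r\exp(-x^2/2)=1/r\le1/3$. The difference exceeds $1/2$. \qed

\noindent\textbf{Proof of Theorem \ref{th3}}

\medskip\noindent
Regard the $kL$ blocks as separate samples. They satisfy C1 and C2, and $n_{il}\ge n_i/(2L)$, so their value of $\varepsilon_n$ is at most $(2L)^{1/2}$ times the original one. The vector $\tilde P=(\tilde P_1,\ldots,\tilde P_r)$ is a function of the sign pattern of the differences $T_{n,a}^{(b)}-T_{n,a}^{(b')}$. These are at most $rL^2$ quadratics in the block means. Theorem \ref{th1} gives
\begin{equation}\label{tv}
\sup_{\B\subset\R^r}|\Pr(\tilde P\in\B)-\Pr(\tilde P^*\in\B)|\le(rL)^C\varepsilon_n .
\end{equation}
It remains to consider normal samples. By (\ref{contrast}) and orthogonality, the vectors
\begin{equation}\label{iid}
\hat\mu^{(1)}-\mu,\ \hat\mu^{(2)},\ \ldots,\ \hat\mu^{(L)}
\end{equation}
are then independent with the common law $N(0,\Cov\hat\mu)$.

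Let $I_0$ index the true hypotheses, and assume that it is nonempty. For $a\in I_0$, the statistic $T_{n,a}^{(1)}$ is unchanged when $\mu$ is subtracted from $\hat\mu^{(1)}$. So the variables $U_b=\min_{a\in I_0}P_a^{(b)}$, $b=1,\ldots,L$, are exchangeable. If $U_b\le U_1$, then $\min_{a'}P_{a'}^{(b)}\le P_a^{(1)}$ for every $a\in I_0$. Rejection of a true hypothesis therefore implies $\#\{b:U_b\le U_1\}\le\alpha L$. At most $\alpha L$ indices $b'$ can satisfy $\#\{b:U_b\le U_{b'}\}\le\alpha L$, so by exchangeability this event has probability at most $\alpha$. Together with (\ref{tv}), this proves (1).

In case (2), the variables $T_{n,1}^{(b)}$ are i.i.d.\ and continuous for normal samples. Hence $\tilde P_1^*$ is uniform on $\{1/L,\ldots,1\}$, and (\ref{tv}) gives the claim. \qed

\noindent\textbf{Proof of Theorem \ref{th4}}

\medskip\noindent
The description of the vectors (\ref{iid}) shows that $\tilde P^*$ has exactly the law produced by the ideal procedure. Thus (1) is (\ref{tv}).

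For (2), let $F_0$ be the null distribution function of $T_n^*$, and put $U=1-F_0(T_n^*)$. Given $T_n^*$, the variable $L\tilde P_1^*-1$ is binomial with parameters $L-1$ and $U$. Therefore
\[
\E(\tilde P_1^*-U)^2\le\frac1{4L}+\frac1{L^2}\le\frac1L .
\]
On the event $\{T_n^*\ge c(\alpha-u)\}$ we have $U\le\alpha-u$. Markov's inequality gives
\[
\Pr(\tilde P_1^*\le\alpha)\ge\Pr\{T_n^*\ge c(\alpha-u)\}-\frac1{Lu^2},
\]
and (\ref{tv}) transfers this bound to the original samples. \qed

\end{document}
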